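# GCRO can be arbitrarily slow on well-conditioned matrices with positive definite symmetric part

Claude

*Autonomous unpublished manuscript*

**Abstract**

The nested method GCRO($m$) of de Sturler (1996) differs from GMRESR($m$) in that its $m$ inner GMRES steps are kept orthogonal to all earlier outer corrections. In experiments it converges almost like full GMRES. We will show that no general theorem of this kind holds, even for well-conditioned matrices on which the method cannot break down. For every $m\ge2$ and $\eta>0$ we construct real nonsymmetric matrices with condition number at most 6, $\|(I-A)^2\|\le\eta$ and $x^TAx\ge\varepsilon\|x\|^2$. Full GMRES, restarted GMRES($m$) and GMRESR($m$) then gain a factor $\eta^{\lfloor m/2\rfloor}$ per $m$ steps for every right-hand side. For a suitable right-hand side, GCRO($m$) needs of order $\varepsilon^{-1}\log(1/\mathrm{tol})$ outer iterations to reach a sufficiently small tolerance tol. Here $\varepsilon$ can be arbitrarily small, and the order is the largest possible. The same happens for matrices arbitrarily close to orthogonal ones. The results concern exact arithmetic without truncation. The constants depend on $m$ and $\eta$, and the dimension grows linearly with the number of iterations.

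*Keywords:* Nonsymmetric linear systems; Nested Krylov methods; GCRO; GMRES; GMRESR; Lower bounds

*AMS classification:* 65F10

## 1. Introduction

Full GMRES [15] is optimal for a system $Ax=b$, but its work and storage per step grow with the number of steps. Nested methods try to keep its convergence at lower cost. GMRESR($m$) [16] applies $m$ steps of GMRES to the residual equation and passes the result to an outer GCR iteration [6], which minimizes the residual over all corrections found so far.

In [2] de Sturler proposed to run the inner iteration with the operator $P_kA$, where $P_k$ projects orthogonally onto the complement of the earlier corrections to the residual. The resulting method, GCRO($m$), underlies later truncation and recycling methods [3, 14]. It minimizes the residual over the inner and outer search spaces together [2, Theorem 2.2]. The singular operator $P_kA$ may cause a breakdown, but only at a late stage [2, Theorem 2.7]. In the experiments of [2], GCRO($m$) needs fewer matrix–vector products than GMRESR($m$) and hardly more than full GMRES, and it is interpreted there as a "semi-full" GMRES.

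We ask how far these observations can be turned into theorems. To set breakdown aside we assume that

$$x^TAx\ge\varepsilon\|x\|^2\quad\text{for all }x\in\mathbb R^n,\qquad\varepsilon>0. \tag{1}$$

This property passes from $A$ to the projected operators, and it gives a convergence factor $1-\mathrm{const}\cdot\varepsilon/\|A\|$ for $m\ge2$. GMRES is often much faster, because it profits from any polynomial $\psi$ with $\psi(0)=1$ for which $\|\psi(A)\|$ is small. We will show that GCRO($m$) need not profit from such a polynomial, even one of degree two. In the worst case its convergence factor is the one given by (1), up to the constant. Since GCRO(1) is GCR, and so equivalent to full GMRES under (1), the loss appears as soon as there is a second inner step.

Our matrices are small perturbations of direct sums of an identity matrix and blocks

$$\begin{pmatrix}d&1\\-1&0\end{pmatrix},\qquad d>0. \tag{2}$$

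Such a block is harmless for GMRES. However, once its first coordinate has been projected out, the operator that remains on the second coordinate is zero. We will make GCRO do this to a new block in every third outer iteration, so that it keeps creating nearly singular operators. The difficulty is to sustain this indefinitely while satisfying (1), with a perturbation whose norm does not grow with the number of iterations.

Defining a matrix by its action on prescribed iteration vectors is a known technique. It was used for full GMRES by Greenbaum, Pták and Strakoš [9], and for restarted GMRES by Vecharynski and Langou [17] and by Duintjer Tebbens and Meurant [4]. Embree [7] showed that restarted GMRES can become slower when the cycles are made longer. For nested methods, the closest work is that of Güttel and Nyman. They prove a bound for flexible GMRES in terms of the inner tolerance, with examples that attain it [10], and a field-of-values bound [11]. Their inner iteration is not projected. Projected methods are analysed in [5], and Gaul, Gutknecht, Liesen and Nabben [8] show that a suitably chosen deflation space can cause a breakdown. In our examples the method chooses the space itself, breakdown is impossible, and the unprojected methods are fast for every right-hand side. We do not know of an earlier lower bound of this kind.

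In the next section we will state the upper and lower bounds and prepare the construction, which is carried out in Section 3. In Section 4 we will compare the methods on the resulting problems.

## 2. Inner orthogonalization for positive definite matrices

All matrices are real, $\|\cdot\|$ is the Euclidean norm, and $K^j(A,r)=\mathrm{span}\{r,Ar,\dots,A^{j-1}r\}$. Only the residuals of the method will be needed; cf. [2, (23), (32), (33)].

**Definition 2.1.** GCRO($m$) starts with $r_0=b$ and $\mathcal C_0=\{0\}$. Let $P_k$ be the orthogonal projector onto $\mathcal C_k^\perp$. Then $r_{k+1}$ is the vector of least norm in $r_k+P_kA\,K^m(P_kA,r_k)$, and $\mathcal C_{k+1}=\mathcal C_k+\mathrm{span}\{r_k-r_{k+1}\}$.

The restriction of $P_kA$ to $\mathcal C_k^\perp$ satisfies (1) if $A$ does. It is then nonsingular, so that no true breakdown in the sense of [2] occurs. The following upper bound is included to show that our lower bound is sharp. For full GMRES a rate of this order follows from [1]. The proof is an energy estimate of the type used for Runge–Kutta schemes [13].

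**Theorem 2.2.** *Let $A$ satisfy (1) and let $m\ge2$. Then the GCRO($m$) residuals satisfy*

$$\|r_k\|^2\le\Bigl(1-\frac{\varepsilon}{5\|A\|}\Bigr)^{k\lfloor m/2\rfloor}\|b\|^2 .$$

**Proof.** Let $Z$ be the restriction of $P_kA/(5\|A\|)$ to $\mathcal C_k^\perp$, let $H$ be its symmetric part, and put $h=x^TZx$. Then $\|Hx\|^2\le h/5$ and $x^TZ^2x=2(Hx)^TZx-\|Zx\|^2$. Also $\|(I-Z)Zx\|^2\le\frac{26}{25}\|Zx\|^2$. Hence

$$\|(I-Z+Z^2)x\|^2\le\|x\|^2-2h+4\sqrt{h/5}\,\|Zx\|-\tfrac{24}{25}\|Zx\|^2\le\|x\|^2-h .$$

Now use $h\ge\varepsilon\|x\|^2/(5\|A\|)$ and $\|r_{k+1}\|\le\|(I-Z+Z^2)^{\lfloor m/2\rfloor}r_k\|$. □

Let $\mathcal Q_d$ be the set of matrices that are orthogonally similar to a direct sum of an identity matrix and copies of (2). Our main result is the following.

**Theorem 2.3.** *Let $m\ge2$, $d>0$ and $\eta>0$. There is a constant $c=c(m,d,\eta)\in(0,1)$ with the following property. For every $0<\varepsilon\le c$ and every integer $k_0\ge1$ there are a matrix $A$ of order $n\le m(k_0+5)$ and a vector $b\neq0$ such that*

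(a) *$A$ satisfies (1), and $\|A-Q\|\le\eta$ for some $Q\in\mathcal Q_d$;*

(b) *the GCRO($m$) residuals satisfy $\|r_k\|\ge c\,e^{-\varepsilon k/c}\|b\|$ for $0\le k\le k_0$.*

Fix $m,d,\eta$, and let $\varepsilon\le c$ and $\mathrm{tol}\le c^2$. By the two theorems, the worst-case number of outer iterations needed for $\|r_k\|\le\mathrm{tol}\,\|b\|$, over all matrices satisfying (a) and all $b$, is of exact order $\varepsilon^{-1}\log(1/\mathrm{tol})$.

The proof of Theorem 2.3 takes up Section 3. We first need a way to prescribe the outcome of an inner iteration. Let $f_1,\dots,f_m$ be the Cartesian basis of $\mathbb R^m$.

**Definition 2.4.** A matrix $M\in\mathbb R^{m\times m}$ is *regular* if it is nonsingular and $K^m(M,f_1)=\mathbb R^m$. Then $\pi(M)$ denotes the vector $\pi$ with $\pi^Tf_1=1$ and $\pi^TM^jf_1=0$ for $1\le j<m$.

**Theorem 2.5.** *Let $M$ be regular, $\pi=\pi(M)$, and let $P$ be an orthogonal projector. Let $Y,W\in\mathbb R^{n\times m}$ satisfy $PAY=PWM$. Assume that $Yf_1$ is a nonzero multiple of $r$, and that $PWp-Yp\in\mathrm{span}\{r\}$ whenever $\pi^Tp=0$. Then*

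$$PA\,K^m(PA,r)=\mathrm{range}(PW).$$

**Proof.** Put $p_j=M^jf_1$. For $j\le m-2$ we have $PAYp_j=PWp_{j+1}\in Yp_{j+1}+\mathrm{span}\{r\}$. By induction $K^{j+1}(PA,r)=\mathrm{span}\{Yp_0,\dots,Yp_j\}$ for $j<m$. So $K^m(PA,r)=\mathrm{range}(Y)$, and the result follows because $M$ is nonsingular. □

We will use two types of inner iteration. Fix $0<\theta\le\frac12\min(1,d,\eta)$, put $q=d+m-2$, and define

$$S=I+\theta\sum_{i=1}^{m-1}f_{i+1}f_i^T,\qquad\Lambda(\nu)=\mathrm{diag}(\nu,1,\dots,1),$$

$$D(d',\beta,z)=\Bigl[\begin{pmatrix}d'&\beta\\-1&z\end{pmatrix}\oplus I_{m-2}\Bigr]+\theta\Bigl(f_3f_1^T+\sum_{i=3}^{m-1}f_{i+1}f_i^T\Bigr).$$

For $m=2$ the last term of $D$ is absent.

**Theorem 2.6.** (a) *For $0<\nu\le1$ the matrix $M=\Lambda(\nu)S\Lambda(\nu)$ is regular, and $\pi(M)$ is bounded independently of $\nu$.*

(b) *For $(d',\beta,z)$ near $(d,1,0)$ the matrix $D(d',\beta,z)$ is regular, and $\pi(D)$ is a smooth function of $(d',\beta,z)$. For $\beta=1$ and $z=0$ its second component is $d'+m-2$.*

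**Proof.** (a) $M$ is nonsingular and lower bidiagonal, and $Mf_1=\nu(\nu f_1+\theta f_2)$. The vectors $f_1$ and $\nu^{-1}M^jf_1$, $1\le j<m$, therefore form an upper triangular matrix with bounded entries and diagonal $1,\theta,\dots,\theta^{m-1}$.

(b) Let $D=D(d',1,0)$, so that $\det D=1$. The Krylov space of $f_1$ is invariant under $D^{-1}$ and so contains $f_2=D^{-1}f_1$. It then contains $f_3,\dots,f_m$ in turn. Thus $D$ is regular. Regularity is an open condition, and $\pi$ is rational in the entries. By the Cayley–Hamilton theorem, $D^{-1}-\mathrm{tr}(D^{-1})I$ is a combination of $D,\dots,D^{m-1}$. Hence $\pi^Tf_2=\mathrm{tr}(D^{-1})=d'+m-2$. □

## 3. Construction

We will first construct a matrix $B$ that has all the required properties except for one small singular value. This singular value is removed in Section 3.5.

From now on, $C$ and the constants in $O(\cdot)$ depend only on $m$, $d$ and $\theta$. The parameter $\tau>0$ is taken sufficiently small in terms of these three numbers. Let

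$$0<\varepsilon\le\tau^{32},\qquad\delta=\varepsilon\tau^{-31}\le\tau,\qquad\rho=\sqrt{1+\delta},$$

and let $N$ be any positive integer with $N\equiv4\pmod6$. No estimate will depend on $\varepsilon$ or $N$. The blocks (2) will be met in the outer iterations with index in $\mathcal D=\{3,6,\dots,N-1\}$.

### 3.1. Scales and basis

Put $a_0=\sigma_1=\tau\delta^{-1/2}$ and $a_1=\delta^{-1/2}$. For $k\ge2$ define $a_k$ and $\sigma_k$ by the following table.

| $k \bmod 6$ | 2 | 3 | 4 | 5 | 0 | 1 |
|---|---|---|---|---|---|---|
| $a_k/\rho^k$ | $\tau$ | $\tau^3$ | $\tau^3/q$ | $\tau^4$ | $\tau^{10}$ | $1$ |
| $\sigma_k/\rho^k$ | $\tau$ | $\tau^3$ | $\tau^4$ | $\tau^4$ | $\tau^{10}$ | $\tau^{15}$ |

We have $a_k\ge\tau^{10}\rho^k$ for $k\ge0$ and $\sigma_k\ge\tau^{15}\rho^k$ for $k\ge1$. Furthermore,

$$\frac{\sigma_k}{a_{k-1}}=O(\tau)\quad(k\ge2),\qquad\frac{\sigma_k}{a_k}=\begin{cases}O(\tau),&k\equiv1\pmod3,\\1,&\text{otherwise.}\end{cases} \tag{3}$$

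For $1\le k\le N$ let $I_k=\{3,\dots,m\}$ if $k\in\mathcal D$ and $I_k=\{2,\dots,m\}$ otherwise. Let $I_{N+1}=\emptyset$ and $J_k=\{1\}\cup I_k$. We work in a space with orthonormal basis

$$e_k\quad(0\le k\le N),\qquad h_{k,i}\quad(1\le k\le N,\ i\in I_k),$$

and call $k$ the *level* of these vectors. Define

$$s_k=\sum_{l=0}^ka_le_l,\qquad\zeta_k=\frac{e_k}{a_k}-\frac{e_{k+1}}{a_{k+1}}\quad(k<N),\qquad\zeta_N=\frac{e_N}{a_N}.$$

Then $\zeta_k^Ts_l$ is $1$ for $k=l$ and $0$ otherwise. The residuals will be the vectors $s_k/\|s_k\|^2$. They decrease slowly, since $a_l\le\rho^l$ for $l\ge2$ gives

$$\|s_k\|^2\le4\rho^{2k}/\delta,\qquad\omega_k:=\varepsilon\|s_k\|^2\le4\tau^{31}\rho^{2k}. \tag{4}$$

Let $F_k$ be the span of the basis vectors of level greater than $k$, and put

$$V_k=\mathrm{span}\{s_k\}\oplus F_k,\qquad\mathcal Z_k=\mathrm{span}\{\zeta_0,\dots,\zeta_{k-1}\}=\mathrm{span}\{e_0,\dots,e_k\}\cap s_k^\perp .$$

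Note that $\mathcal Z_k\perp V_k$, and that $V_0$ is the whole space.

Put $g_k=-\sigma_k\zeta_{k-1}$ for $1\le k\le N+1$. By (3),

$$g_k=\begin{cases}-e_0+O(\tau),&k=1,\\e_k+O(\tau),&k\le N,\ k\not\equiv1\pmod3,\\O(\tau),&\text{otherwise.}\end{cases} \tag{5}$$

Finally, for $1\le k\le N$ put $w_k=0$ if $k\not\equiv2\pmod3$, and

$$w_k=-\frac{a_{k+1}^2}{a_k}\,\zeta_{k+1}=\tau g_{k+2}\qquad\text{if }k\equiv2\pmod3. \tag{6}$$

The second equality follows from the table.

To obtain bounds independent of $N$ we use norms with off-diagonal decay, as in Jaffard [12]. With $\ell(\mu)$ the level of the basis vector $\mu$, let

$$\|E\|_*=\max_{\mu,\nu}|E_{\mu\nu}|\,(1+|\ell(\mu)-\ell(\nu)|)^2,\qquad\|v\|_{(k)}=\max_\mu|v_\mu|\,(1+|\ell(\mu)-k|)^2 .$$

Each level has at most $m$ vectors, and $\sum_j(1+|i-j|)^{-2}(1+|j-k|)^{-2}\le C(1+|i-k|)^{-2}$. Therefore

$$\|E\|\le C\|E\|_*,\qquad\|v\|\le C\|v\|_{(k)},\qquad\|Ev\|_{(k)}\le C\|E\|_*\|v\|_{(k)}. \tag{7}$$

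### 3.2. The matrix

The matrix depends on some data, which will be fixed in Section 3.4.

**Definition 3.1.** *Admissible data* consist of a unit vector $u_k\in F_k$ and numbers $d_k,\beta_k,z_k$ for each $k\in\mathcal D$, such that

$$\|u_k+e_{k+1}\|_{(k)},\quad|d_k-d|,\quad|\beta_k-1|,\quad|z_k|\ \le\ \tau^{1/2}.$$

Given such data, let $\hat M_k=D(d_k,\beta_k,z_k)$ for $k\in\mathcal D$, and $\hat M_k=S$ for the other $k\le N+1$. For $1\le k\le N$ put

$$\Lambda_k=\Lambda(\sigma_k/a_k),\qquad M_k=\Lambda_k\hat M_k\Lambda_k .$$

By Theorem 2.6, $M_k$ is regular and the components $\pi_{k,i}$ of $\pi(M_k)$ are $O(1)$. Define

$$g_{k,1}=g_k,\qquad y_{k,1}=-s_{k-1}/\sigma_k\qquad(1\le k\le N+1),$$

and, for $1\le k\le N$ and $2\le i\le m$,

$$g_{k,i}=\begin{cases}h_{k,i}+\pi_{k,i}w_k,&i\in I_k,\\u_k,&k\in\mathcal D,\ i=2,\end{cases}\qquad y_{k,i}=g_{k,i}-\pi_{k,i}\frac{s_k}{a_k}.$$

Our aim is to satisfy, for $1\le k\le N$ and $1\le j\le m$,

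$$By_{k,j}-\sum_{i=1}^m(\hat M_k)_{ij}\,g_{k,i}\ \in\ \mathcal Z_{k-1}. \tag{8}$$

**Theorem 3.2.** *If (8) holds, then GCRO($m$) for $B$ with right-hand side $s_0/\|s_0\|^2$ gives $r_k=s_k/\|s_k\|^2$ and $\mathcal C_k=\mathcal Z_k$ for $0\le k\le N$.*

**Proof.** Assume the claim for $k-1$, and let

$$P=P_{k-1},\qquad Y=(y_{k,1}\cdots y_{k,m})\Lambda_k,\qquad W=(g_{k,1}\cdots g_{k,m})\Lambda_k^{-1}.$$

Then (8) gives $PBY=PWM_k$. Furthermore $PY=Y$, $Yf_1=-s_{k-1}/a_k$, and

$$Wp-Yp=\bigl(\pi(M_k)^Tp\bigr)\frac{s_k}{a_k}-p_1\frac{a_k}{a_{k-1}}e_{k-1}.$$

Since $Pe_{k-1}$ is a multiple of $s_{k-1}$, Theorem 2.5 applies. So the inner iteration minimizes over $r_{k-1}+\mathrm{range}(PW)$.

The vector $r'=s_k/\|s_k\|^2$ satisfies $Pr'=r'$ and is orthogonal to the columns of $W$. We have $s_k^Tr_{k-1}=1=s_k^Tr'$, so the nonzero vector $r_{k-1}-r'$ lies in $\mathcal Z_k\cap\mathcal Z_{k-1}^\perp=\mathrm{span}\{PWf_1\}$. Hence $r_k=r'$ and $\mathcal C_k=\mathcal Z_k$. □

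There are more relations in (8) than dimensions, because $u_k$ lies in the space that the later iterations use. We will impose the relations with $j\in J_k$ by definition. The remaining ones, with $k\in\mathcal D$ and $j=2$, will determine the data.

The vectors $y_{l,j}$ with $k<l\le N+1$ and $j\in J_l$ form a basis of $V_k$. For $k=0$ the dual basis is

$$y^*_{k,i}=h_{k,i}\quad(i\in I_k),\qquad y^*_{k,1}=g_k-\sum_l\sum_{i\in I_l}(g_k^Ty_{l,i})\,h_{l,i}, \tag{9}$$

where now $1\le k\le N+1$. For $i\in I_l$ we have

$$g_k^Ty_{l,i}=\pi_{l,i}\bigl(g_k^Tw_l-g_k^Ts_l/a_l\bigr).$$

By (3) and (6) this is $O(\tau)$, and it vanishes for $|k-l|>3$. If $k\in\mathcal D$, only $l=k-1$ can contribute. In that case both terms in the bracket equal $-\sigma_k/a_{k-1}$, so they cancel. This is the purpose of $w_{k-1}$, and it gives

$$y^*_{k,1}=g_k\qquad(k\in\mathcal D). \tag{10}$$

We now define

$$B=\sum_{k=1}^{N+1}\sum_{i,j\in J_k}(\hat M_k)_{ij}\,g_{k,i}(y^*_{k,j})^T+\sum_{k\in\mathcal D}\bigl(g_k\tilde u_k^T-u_kg_k^T\bigr)+X+T, \tag{11}$$

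where

$$\tilde u_k=u_k-(u_k^Tw_{k-1})\sum_{i=2}^m\pi_{k-1,i}h_{k-1,i},$$

$$X=\sum_{k=0}^{N-4}\chi_k\zeta_k\zeta_{k+3}^T,\qquad T=\sum_{k=0}^{N-4}\frac{2\omega_k}{a_{k+4}}\zeta_ke_{k+4}^T .$$

Here $\chi_k=-q\tau^{-10}\sigma_{k+1}^2$ if $k$ is a positive multiple of 6, and $\chi_k=0$ otherwise. The term $T$ will supply the margin $\varepsilon$ in (1). The term $X$ will compensate for the large ratio $a_{k+1}/a_k$ at the multiples of 6, which lets the table be periodic.

**Theorem 3.3.** *For all admissible data the following hold.*

(a) *Relation (8) holds for $1\le k\le N$ and $j\in J_k$.*

(b) *$BV_k\subset V_k\oplus\mathcal Z_k$. The values $x'^TBx$ for $x,x'\in V_k$ depend only on the data with index greater than $k$.*

**Proof.** (a) Apply (11) to $y=y_{k,j}$. The first sum gives the terms of (8) with $i\in J_k$. By (10), $-\sum_lu_lg_l^Ty$ equals $-u_k$ if $k\in\mathcal D$ and $j=1$, and is zero otherwise. For $k\in\mathcal D$ this is the missing term $i=2$.

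It remains to show that the other terms lie in $\mathcal Z_{k-1}$. Consider $g_l\tilde u_l^Ty$ with $l\in\mathcal D$. For $l<k$ we have $g_l\in\mathcal Z_{k-1}$. For $l\ge k$ we have $\tilde u_l^Ty=0$. Indeed, $y$ has a component in $F_l$ or along some $h_{l-1,i}$ only if $k=l-1$ and $j\ge2$, and then the two parts of $\tilde u_l$ give opposite contributions.

Finally, $y$ has no component of level greater than $k+2$. So $\zeta_{l+3}^Ty$ and $e_{l+4}^Ty$ vanish for $l\ge k$, and $e_{l+4}^Ty$ also vanishes for $l=k-1$. If $\chi_{k-1}\ne0$, then $w_k=0$ and $\zeta_{k+2}^Ty=0$ as well. Thus $Xy$ and $Ty$ involve only $\zeta_l$ with $l\le k-2$.

(b) Let $x\in V_k$. Then $(y^*_{l,j})^Tx=0$ and $g_l^Tx=0$ for $l\le k$. For $l>k$, the number $(y^*_{l,j})^Tx$ is a coordinate of $x$ in the above basis of $V_k$. The surviving terms of $Bx$ lie in $\mathrm{span}\{e_0,\dots,e_k\}\oplus F_k=V_k\oplus\mathcal Z_k$. Among them, only the multiples of $g_l$ with $l\le k$ involve data of index at most $k$, and these are orthogonal to $V_k$. □

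### 3.3. Norm and definiteness

Let $Q'$ be the block diagonal matrix with the following blocks:

- $0$ on $e_1$, and $S$ on $(-e_0,h_{1,2},\dots,h_{1,m})$;
- $S$ on $(e_k,h_{k,2},\dots,h_{k,m})$ for $k\equiv2\pmod3$;
- $D(d,1,0)$ on $(e_k,-e_{k+1},h_{k,3},\dots,h_{k,m})$ for $k\in\mathcal D$;
- $S$ without its first row and column on $(h_{k,2},\dots,h_{k,m})$ for $k=4,7,\dots,N$.

**Theorem 3.4.** *For all admissible data and all $x$,*

$$\|B-Q'\|_*=O(\tau^{1/2}),\qquad x^TBx\ge\varepsilon\|x\|^2,\qquad(e_0^TBx)^2\le C\,x^TBx. \tag{12}$$

**Proof.** Let $L$ have the rows $g_k^T$ and $h_{k,i}^T$, indexed by $(k,1)$ and $(k,i)$. Let $\hat M$ be the direct sum of the principal submatrices of the $\hat M_k$ with index sets $J_k$.

By (6) and (9), each vector $g_{k,i}$ or $y^*_{k,j}$ in the first sum of (11) equals the corresponding row of $L$, plus a combination of rows of nearby levels with coefficients $O(\tau)$. The vector $\tilde u_k-u_k$ is such a combination too. Furthermore,

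$$\chi_k\zeta_k\zeta_{k+3}^T=\frac{\chi_k}{\sigma_{k+1}\sigma_{k+4}}\,g_{k+1}g_{k+4}^T,$$

and the coefficient is $O(\tau^{-10+15-4})=O(\tau)$. Therefore

$$B=L^T(\hat M+E)L+\Omega+T,\qquad\Omega=\sum_{k\in\mathcal D}(g_ku_k^T-u_kg_k^T), \tag{13}$$

where $E$ has entries $O(\tau)$ and bandwidth $O(1)$. By (4), $\|T\|_*=O(\tau^{11})$. The first claim follows on inserting (5) and Definition 3.1 in (13).

Let $\alpha_k=\zeta_k^Tx=-g_{k+1}^Tx/\sigma_{k+1}$. The projection of $x$ onto the span of the $e_k$ is $x_e=\sum_k\alpha_ks_k$, so $\varepsilon\|x_e\|^2=\sum_{k,l}\omega_{\min(k,l)}\alpha_k\alpha_l$. Since $e_j/a_j=\sum_{l\ge j}\zeta_l$, we obtain

$$x^TTx=2\sum_{l\ge k+4}\omega_k\alpha_k\alpha_l=\varepsilon\|x_e\|^2-\sum_{|k-l|\le3}\omega_{\min(k,l)}\alpha_k\alpha_l .$$

By (4) and $\sigma_k\ge\tau^{15}\rho^k$, the last sum is $O(\tau)\|Lx\|^2$.

Put $c_0=\min(1,d)/8$. The symmetric part of $\hat M$ is at least $(4c_0-\tau^{1/2})I$, and $\Omega$ is skew-symmetric. Using also $\|Lx\|\ge\|x-x_e\|$ and $\varepsilon\le c_0$, we find

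$$x^TBx\ge2c_0\|Lx\|^2+\varepsilon\|x_e\|^2\ge c_0\|Lx\|^2+\varepsilon\|x\|^2. \tag{14}$$

This proves the second claim. Finally, $e_0^T\Omega=0$ and $|e_0^TTx|\le2\varepsilon a_0\|x\|/a_4=O(\sqrt\varepsilon)\|x\|$. So (13) gives $|e_0^TBx|\le C(\|Lx\|+\sqrt\varepsilon\|x\|)$, and the third claim follows from (14). □

### 3.4. The remaining relations

Each missing relation in (8) is an eigenvalue problem on $V_k$. The following theorem solves it. The case $k=0$ will be used in Section 3.5.

**Theorem 3.5.** *Let the data be admissible and let $k\in\{0\}\cup\mathcal D$. There are a unit vector $u\in F_k$ and numbers $z,\gamma$ such that*

$$B(u-\gamma s_k)-zu\in\mathcal Z_k, \tag{15}$$

*with $\|u+e_{k+1}\|_{(k)}=O(\tau)$ and $z=O(\tau)$. Moreover, $\gamma a_k=q+O(\tau)$ if $k\in\mathcal D$, and $\gamma a_1=1+O(\tau)$ if $k=0$.*

**Proof.** Put $l=\min(k+3,N)$ and $\sigma=\sigma_{l+1}$, and write $s_l-s_k=a_{k+1}e_{k+1}+\tilde s$. The table gives

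$$\sigma=O(\tau a_{k+1}),\qquad\|\tilde s\|_{(k)}=O(\tau a_{k+1}). \tag{16}$$

Let $G=F_k\cap e_{k+1}^\perp$, and let $\Pi_F$ and $\Pi_G$ be the orthogonal projectors onto $F_k$ and $G$. We will find $v\in G$ and numbers $\xi,z$ such that

$$x=s_l-\xi s_k+v\qquad\text{satisfies}\qquad Bx-z(s_l-s_k+v)\perp V_k. \tag{17}$$

First consider the component along $s_k$. As $x\in V_k$, the only term of the first sum in (11) that contributes to $s_k^TBx$ is $g_{k+1}(y^*_{k+1,1})^T$. The second sum contributes nothing. The vector $s_l+v$ lies in $\mathrm{span}\{y_{k+1,i}:i\ge2\}+V_{k+1}$, so $(y^*_{k+1,1})^Tx=\xi\sigma_{k+1}$. Thus $s_k^TBx=0$ if and only if

$$\xi\sigma_{k+1}^2=\chi_k(1+\zeta_{k+3}^Tv)+\frac{2\omega_k}{a_{k+4}}e_{k+4}^Tv, \tag{18}$$

where the right-hand side is read as zero for $k=N-1$. We take (18) as the definition of $\xi=\xi(v)$. For $k<N-1$ we have $\sigma=\sigma_{k+4}$, and

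$$\frac{|\chi_k|}{\sigma_{k+1}}=O(\tau\sigma),\qquad\sigma\|\zeta_{k+3}\|=\|g_{k+4}\|=O(\tau),\qquad\frac{\omega_k}{\sigma_{k+1}a_{k+4}}=O(\tau).$$

Hence, for every $k$ under consideration,

$$\sigma_{k+1}|\xi|\le C\tau(\sigma+\|v\|). \tag{19}$$

Next consider the components in $F_k$. From (11),

$$Bs_k\in-\sigma_{k+1}(g_{k+1}+\theta h_{k+1,2})+\mathcal Z_k,\qquad Bs_l\in-\sigma(g_{l+1}+\theta h_{l+1,2})+\chi_k\zeta_k+\mathcal Z_k,$$

with $h_{N+1,2}=0$. We have $\Pi_F\mathcal Z_k=\{0\}$ and $\Pi_F\zeta_k=-e_{k+1}/a_{k+1}$, and $\chi_k/a_{k+1}=O(\sigma)$. With (19) this gives

$$\|\Pi_FB(s_l-\xi s_k)\|_{(k)}\le C(\sigma+\tau\|v\|). \tag{20}$$

The compression of $Q'$ to $G$ is block diagonal, with nonsingular blocks of three fixed types. By (7) and (12), the compression $B_G$ of $B$ to $G$ therefore has an inverse that is $O(1)$ in the norm $\|\cdot\|_{(k)}$. Also $e_{k+1}^TQ'v=0$ for $v\in G$, so $|e_{k+1}^TBv|\le C\tau^{1/2}\|v\|$.

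The components of (17) in $F_k$ say that $(v,z)$ is a fixed point of the continuous map $(v,z)\mapsto(v',z')$, where

$$v'=B_G^{-1}\bigl[z(\tilde s+v)-\Pi_GB(s_l-\xi s_k)\bigr],\qquad z'=\frac{e_{k+1}^TB(s_l-\xi s_k+v)}{a_{k+1}}.$$

For $R\ge1$, consider the compact convex set $\|v\|_{(k)}\le R\sigma$, $\;a_{k+1}|z|\le R\sigma$. On this set (16) and (20) yield

$$\|v'\|_{(k)},\ \ a_{k+1}|z'|\ \le\ C_1(1+R^2\tau^{1/2})\,\sigma,$$

with $C_1\ge1$ depending only on $m,d,\theta$. Take $R=2C_1$ and $\tau\le R^{-4}$. Then the set is mapped into itself, and Brouwer's theorem gives a solution of (17).

By (16), $z=O(\tau)$ and $\lambda:=\|s_l-s_k+v\|=a_{k+1}(1+O(\tau))$. Put

$$u=-(s_l-s_k+v)/\lambda,\qquad\gamma=(1-\xi)/\lambda .$$

Then $\|u+e_{k+1}\|_{(k)}=O(\tau)$ and $u-\gamma s_k=-x/\lambda$. So (15) follows from (17) and Theorem 3.3(b).

It remains to evaluate $\gamma$. In (18) we have $\zeta_{k+3}^Tv=O(\tau)$, $\omega_k/\sigma_{k+1}^2=O(\tau)$ and $\|v\|/a_{k+4}=O(1)$. If $k=0$ or $k\equiv3\pmod6$, then $\chi_k=0$ and $\xi=O(\tau)$, and in the latter case $a_{k+1}=\rho a_k/q$. If $k$ is a positive multiple of 6, then $1-\xi=q\tau^{-10}(1+O(\tau))$ and $a_{k+1}=\rho\tau^{-10}a_k$. Since $\rho=1+O(\tau)$, the stated values follow. □

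**Theorem 3.6.** *There are admissible data for which all relations (8) hold.*

**Proof.** Start from any admissible data, and replace them in the order $k=N-1,N-4,\dots,3$. At index $k$, take $u,z,\gamma$ from Theorem 3.5 and set

$$u_k=u,\qquad z_k=z,\qquad\beta_k=1-\frac{2\omega_{k-1}}{a_ka_{k+3}}\,e_{k+3}^Tu=1+O(\tau),$$

with $\beta_{N-1}=1$. By Theorem 2.6(b) and the implicit function theorem, we can choose $d_k=d+O(\tau)$ such that $\pi_{k,2}=\gamma a_k$. Then $y_{k,2}=u-\gamma s_k$. The new data are admissible, because $C\tau\le\tau^{1/2}$.

By Theorem 3.3(b), relation (15) is equivalent to $B(u-\gamma s_k)-zu\perp V_k$. This involves only data of index greater than $k$, so it survives the present replacement and all later ones. For the final matrix we therefore have

$$By_{k,2}-z_ku_k\in\mathcal Z_k=\mathcal Z_{k-1}+\mathrm{span}\{g_k\}\qquad(k\in\mathcal D).$$

The vector $s_{k-1}$ is orthogonal to $\mathcal Z_{k-1}$ and to $u_k$, and $s_{k-1}^Tg_k=-a_k$. So the coefficient of $g_k$ is $-s_{k-1}^TBy_{k,2}/a_k$. As $y_{k,2}\in V_k$, only $g_k\tilde u_k^T$ and the term of $T$ with index $k-1$, if present, contribute to it. Since $\tilde u_k^Ty_{k,2}=1$, the coefficient is $\beta_k$. This is (8) for $j=2$, and Theorem 3.3(a) gives the other relations. □

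### 3.5. The first outer iteration

We now pair the nearly singular direction $e_1$ with a new vector, so that it becomes part of one more block (2).

**Proof of Theorem 2.3.** Choose $N\equiv4\pmod6$ with $k_0\le N+1\le k_0+5$. Let $B$ be given by Theorem 3.6, and take $u,z,\gamma$ from Theorem 3.5 with $k=0$. Put

$$M=D(d,1,z),\qquad\pi=\pi(M),\qquad r=-\gamma s_0/\pi_2 .$$

Since $\mathcal Z_0=\{0\}$, we have

$$B(u+\pi_2r)=zu,\qquad r\perp u,\qquad\|r\|=(\tau/q)(1+O(\tau)). \tag{21}$$

Add to $V_0$ new orthonormal vectors $f_1,f_3,\dots,f_m$, and identify $f_2$ with $u$. The enlarged space has dimension $n\le m(N+1)$. Define $b=f_1+r$ and

$$Ax=Bx+(u^Tx)f_1\quad(x\in V_0),\qquad A(f_i+\pi_ir)=Mf_i\quad(i\ne2). \tag{22}$$

By (21) the second relation also holds for $i=2$.

We first determine the residuals. Theorem 2.5, with $P=I$, $Wp=p$, $Yp=p+(\pi^Tp)r$ and starting vector $b$, shows that $AK^m(A,b)=\mathrm{span}\{f_1,\dots,f_m\}$. Hence $r_1=r$ and $\mathcal C_1=\mathrm{span}\{f_1\}$. On $V_0$ we have $P_1A=B$, so the method continues as in Theorem 3.2, up to a scalar factor. By (4) and (21),

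$$\frac{\|r_k\|}{\|b\|}=\frac{\|r\|}{\|b\|}\,\frac{\|s_0\|}{\|s_{k-1}\|}\ge\frac{\tau^2}{4q}\,e^{-\delta k/2},\qquad1\le k\le N+1. \tag{23}$$

Next we locate $A$. Replace the zero block of $Q'$ by the block $D(d,1,0)$ on $(f_1,-e_1,f_3,\dots,f_m)$. By (12), (21) and (22), the resulting matrix differs from $A$ by $O(\tau^{1/2})$. Setting $\theta=0$ in each of its blocks changes it by at most $\theta$ in norm and gives a matrix $Q\in\mathcal Q_d$. So $\|A-Q\|\le2\theta\le\eta$ for small $\tau$.

Finally we check definiteness. Every vector has the form $x=p+(\pi^Tp)r+x'$, with $p\in\mathrm{span}\{f_1,f_3,\dots,f_m\}$ and $x'\in V_0$. Then $Ax=Mp+Bx'+(u^Tx')f_1$. Since $f_2^TMp=-p_1$, the two terms of $x^TAx$ that contain $u^Tx'$ cancel, and

$$x^TAx=p^TMp+x'^TBx'+(\pi^Tp)\,r^TBx' .$$

Here $p^TMp\ge4c_0\|p\|^2$. The vector $r$ is a multiple of $e_0$, so by (12) and (21) the last term is at most $C\tau\|p\|(x'^TBx')^{1/2}$ in modulus. As $\|x\|^2\le2\|p\|^2+2\|x'\|^2$, we obtain

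$$x^TAx\ge c_0\|p\|^2+\tfrac12\varepsilon\|x'\|^2\ge\tfrac14\varepsilon\|x\|^2 .$$

Now fix $\tau$ and carry out the construction with $4\varepsilon$ in place of $\varepsilon$. By (23), the theorem holds with $c=\tau^{32}/4$. □

## 4. Comparison with GMRES and GMRESR

We will discuss three families of problems. Let $\psi$ be a polynomial of degree $j\le m$ with $\psi(0)=1$ and $\|\psi(A)\|\le\eta<1$. Then a cycle of restarted GMRES($m$) multiplies the residual norm by at most $\eta^{\lfloor m/j\rfloor}$, for every right-hand side. The same holds for an outer iteration of GMRESR($m$), since its outer minimization can only improve the inner result. Full GMRES has relative residual at most $\eta^{\lfloor i/j\rfloor}$ after $i$ steps.

**Problem 1.** Take $d=2$. Every $Q\in\mathcal Q_2$ satisfies $(I-Q)^2=0$, and $\|Q\|$ and $\|Q^{-1}\|$ are at most $1+\sqrt2$. Given $m\ge2$ and $0<\eta<1$, we apply Theorem 2.3 with a sufficiently small distance to $\mathcal Q_2$. This gives matrices with

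$$\|A\|\,\|A^{-1}\|\le6,\qquad\|(I-A)^2\|\le\eta .$$

All eigenvalues lie within $\sqrt\eta$ of 1. The three unprojected methods reach a relative residual tol in $O(\log(1/\mathrm{tol}))$ steps, uniformly in $\varepsilon$ and $b$. For $\mathrm{tol}\le c^2$ and $k_0$ large enough, GCRO($m$) needs at least $(c/2)\,\varepsilon^{-1}\log(1/\mathrm{tol})$ outer iterations on the constructed right-hand side.

**Problem 2.** Take $d$ small. Every $Q\in\mathcal Q_d$ is within $d$ of an orthogonal matrix with eigenvalues in $\{1,\pm\mathrm i\}$. So the same lower bound, with a different $c$, holds for matrices with

$$\|A\|\,\|A^{-1}\|\le1+\eta,\qquad\|(I-A)(I+A^2)\|\le\eta .$$

The polynomial $\psi(t)=1-2t/3+t^2/3$ has modulus at most $\sqrt{8/9}$ at these three points. We may therefore also require $\|\psi(A)\|\le0.95$, which covers the unprojected methods for $m=2$. Thus the effect does not require a substantial departure from normality.

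**Problem 3.** In the first two problems GCRO($m$) becomes slow only after an initial reduction of the residual. Some such reduction is unavoidable there, since its first outer iteration is GMRES. If one small eigenvalue is allowed, the slow phase can start at once.

Take $d=2$ and $\theta=1/40$. Let $A$ be the compression to $V_1$ of the matrix $B$ of Theorem 3.6, and let $b=s_1$. Then $A$ satisfies (1). By Theorems 3.2 and 3.3(b), $\|r_k\|/\|b\|=\|s_1\|/\|s_{k+1}\|$ for $k<N$. We have $\|s_1\|^2\ge1/\delta$ and $\|s_{k+1}\|^2\le\|s_1\|^2+k\rho^{2k+2}$. For $N>1/\delta$ this gives

$$\|r_k\|\ge\tfrac12\|b\|\qquad\text{for all }k\le\tau^{31}/(2\varepsilon).$$

On the other hand, $A$ is within $1/20$ of a matrix $0\oplus Q$ with $Q\in\mathcal Q_2$. Outside the discs $|t|<\frac14$ and $|t-1|<\frac12$, the resolvent of $0\oplus Q$ has norm at most 10, so that of $A$ has norm at most 20. Hence $A$ has exactly one eigenvalue $\lambda$ in the first disc. It is real, and $\lambda\ge\varepsilon$ by (1). Cauchy's formula on $|t-1|=\frac12$ gives

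$$\|(I-A/\lambda)(I-A)^{j-1}\|\le40\cdot2^{-j}/\varepsilon .$$

So full GMRES halves every residual in $O(\log(1/\varepsilon))$ steps, whereas GCRO($m$) needs of order $1/\varepsilon$ outer iterations to halve this one.

## 5. Conclusions

For every fixed $m\ge2$ we have determined the worst-case order of the number of GCRO($m$) iterations on matrices near $\mathcal Q_d$ that satisfy (1). For small $\varepsilon$ and tol it is $\varepsilon^{-1}\log(1/\mathrm{tol})$, the same order as for all matrices of bounded norm that satisfy (1). A small condition number and a nearly quadratic minimal polynomial do not improve it.

The optimality of each outer iteration, proved in [2], therefore does not extend to a comparison of whole runs. The number of GCRO($m$) iterations has no dimension-independent bound in terms of $m$, the tolerance, the condition number, and the worst-case iteration counts of full GMRES, restarted GMRES($m$) and GMRESR($m$) on the same matrix. This remains so when the symmetric part is positive definite.

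These are worst-case results in exact arithmetic. The right-hand sides are specially chosen, the constant $c$ is extremely small, and we make no claim that the examples persist under rounding errors. They do not conflict with the experiments in [2]. They do show that a proof of the behaviour seen there needs assumptions beyond those that make GMRES fast.
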